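# On the Optimal Sample Complexity of Differentially Private Policy Optimization with Compatible Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Zhou analyzed private natural policy gradient (NPG) for general smooth policy classes. To reach accuracy $\alpha$, their algorithm runs about $T=\beta W^2\log|\mathcal Y|/\alpha^2$ iterations, each of which spends about $\log|\mathcal W|/(\alpha^2\epsilon)$ users on a private regression over a class $\mathcal W$. We determine how far this can be improved. For bounded coverage and $|\mathcal W|\ge T^2$, the optimal number of users under $\epsilon$-differential privacy is $T\log|\mathcal W|/\epsilon$, up to powers of $\log T$. The rate $\alpha^{-4}$ thus improves to $\alpha^{-2}$, but the iteration count of NPG is a statistical cost for every private algorithm that returns policy parameters. This holds even if the reward is public and users can be revisited freely. The matching algorithm learns a teacher policy and distills it with a chained exponential mechanism. Under approximate privacy and at fixed accuracy, the optimal dependence on $T$ drops to $\sqrt T$.

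## 1 Introduction

Policy optimization (PO) searches for good parameters of a given model, such as the weights of a language model. He and Zhou [1] formulated differential privacy (DP) for this problem, with one user or prompt as the unit of privacy. Their most general result concerns a $\beta$-smooth policy class whose advantage functions can be fitted by update directions from a finite set $\mathcal W$ of radius $W$. If the base policy covers the comparator with coefficient $C$, their algorithm DP-NPG reaches accuracy $\alpha$, up to approximation error, with

$$
N=\widetilde O\Big(T\cdot\frac{C\log|\mathcal W|}{\alpha^2\epsilon}\Big)\ \text{ users},\qquad T:=\frac{\beta W^2\log|\mathcal Y|}{\alpha^2}. \tag{1}
$$

The second factor in (1) is the cost of a regression and looks statistical. The first counts iterations and looks like a feature of the method. Indeed, He and Zhou suggest that multiple passes may help. In discussing log-linear policies, they also conjecture that the norm bound $W$ can be avoided.

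**Contribution.** We ask: *which factors in (1) must every private algorithm pay?* The answer is the reverse of what the form of (1) suggests.

- **The iteration count is necessary.** Every $\epsilon$-DP algorithm needs $\Omega(T\log|\mathcal W|/\epsilon)$ users, on instances that one user solves without privacy (Theorem 1).
- **The factor $C/\alpha^2$ per iteration is unnecessary.** A one-pass algorithm succeeds with $\widetilde O\big((T/\epsilon+C/\alpha^2+1/(\alpha\epsilon))\log|\mathcal W|\big)$ users (Theorem 3).
- **Approximate DP gives a quadratic saving in $T$ and no more.** The lower bound becomes $\Omega(\sqrt T/\epsilon)$ for small $\delta$, and a multi-pass algorithm attains this dependence on $T$ (Theorems 2 and 5).

**Related work.** Attias et al. [2] obtain square-root regret, and hence an $\alpha^{-2}$ rate, for private contextual bandits with a realizable reward class. Their policies are built from reward predictors and need not belong to a prescribed model. Luu [3] shows that hiding each user's action leaves only a logarithm of the number of actions in the privacy cost of selecting an arm. We use that idea to select our teacher. Neither result gives parameters of a general policy class, and Theorem 1 shows that this step can dominate the cost. To our knowledge, (1) was the best stated bound in this setting, and no lower bound involving $T$ was known. Appendix A credits the other techniques we use.

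## 2 Preliminaries

**Policy optimization.** A context $x\sim\rho$ and an action $y$ from a finite set $\mathcal Y$ produce a reward $r(x,y)\in[0,1]$. A policy $\pi$ has value $J(\pi)=\mathbb E_{x\sim\rho,y\sim\pi(\cdot|x)}r(x,y)$. For a class $\{\pi_\theta:\theta\in\mathbb R^d\}$, the advantage and the score are

$$
A^\theta(x,y)=r(x,y)-\mathbb E_{y'\sim\pi_\theta(\cdot|x)}r(x,y'),\qquad s_\theta(x,y)=\nabla_\theta\log\pi_\theta(y|x).
$$

**General function classes.** We work in the setting of [1, Section 6.2], with a known base policy $\mu$ and a comparator $\pi^*$.

**Assumption 1 (Regularity).** The policy $\pi_0$ is uniform, and $\theta\mapsto s_\theta(x,y)$ is $\beta$-Lipschitz for all $x,y$. The known set $\mathcal W\subset\mathbb R^d$ is finite, has at least two elements, and satisfies $\|w\|_2\le W$ for all $w\in\mathcal W$.

**Assumption 2 (Compatibility).** For every $\theta$ there is $w_\theta\in\mathcal W$ with

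$$
\mathbb E_{x\sim\rho,y\sim\mu(\cdot|x)}\big(A^\theta(x,y)-w_\theta^\top s_\theta(x,y)\big)^2\le\alpha_{\mathsf{approx}}.
$$

**Assumption 3 (Coverage).** For a known $C$, we have $\pi^*(y|x)\le C\mu(y|x)$ for all $x,y$.

He and Zhou impose compatibility along the random iterates of their algorithm. Assumption 2 is the version that does not refer to an algorithm. Our lower bounds satisfy it at every $\theta$, and our upper bounds use it only at $0$ and at the output.

**Definition 1 (DP in PO [1]).** An algorithm that interacts with $N$ users and outputs $\hat\theta$ is $(\epsilon,\delta)$-DP if $\mathbb P_D[\hat\theta\in S]\le e^\epsilon\mathbb P_{D'}[\hat\theta\in S]+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one user. When $\delta=0$, it is called $\epsilon$-DP or purely private.

**Sample complexity.** The users' contexts are i.i.d. from $\rho$. An algorithm is *$\alpha$-accurate* if $J(\pi^*)-\mathbb EJ(\pi_{\hat\theta})\le\alpha$. This covers guarantees on the average iterate, since the algorithm may return a random iterate. Throughout, $\alpha,\epsilon\in(0,1]$, and $T\ge1$ is the quantity defined in (1).

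## 3 Lower Bounds for Private PO

In this section, we construct a policy class in which every good parameter reveals many bits about the users. Proofs are in Appendix C.

### 3.1 A Hard Policy Class

Fix $\beta,W>0$, an action set $\mathcal Y=\{0,1\}^H$, and $\alpha\le1/1200$ such that $T\ge10^6$. For an integer $q\ge1$, put

$$
\Delta=50\alpha,\qquad k=\Big\lfloor\frac{\beta W^2H}{288\Delta^2}\Big\rfloor,\qquad d=kq,\qquad a=\frac{12\Delta\sqrt k}{HW},\qquad Q=10^5q.
$$

Then $T/10^6\le k\le T/(4\cdot10^5)$. The contexts are the unit vectors in $\{0,\pm k^{-1/2}\}^d$. Define

$$
V=\{v\in\mathbb R^d:\|v\|_2^2\le\tfrac34,\ \|v\|_\infty\le k^{-1/2}\},\qquad
\psi(z)=\max_{v\in V}\big\{\langle v,z\rangle-\tfrac12\|v\|_2^2\big\}.
$$

Under $\pi_\theta(\cdot|x)$, the $H$ tokens of $y$ are independent, and each equals $1$ with log-odds

$$
h_x(\theta)=\langle x,a\theta\rangle-\psi(a\theta).
$$

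This is a log-linear policy with one additional bias term. The reward is $r(x,y)=\Delta\bar y$, where $\bar y$ is the fraction of ones in $y$. The optimal policy $\pi^*$ always plays the all-ones string. The base policy $\mu$ is the equal mixture of $\pi^*$ and the uniform policy, so Assumption 3 holds with $C=2$. Finally, let

$$
\mathcal W=\{(i/Q)We_j:\ i\in\mathbb Z,\ |i|\le Q,\ j\in[d]\},\qquad\text{so that}\quad|\mathcal W|\le Tq^2/2+1.
$$

Call a coordinate *common* for $\rho$ if it has the same nonzero value in every context in the support of $\rho$. Call $\rho$ *admissible* if it has at least $0.9k$ common coordinates.

**Lemma 1 (Properties of the hard class).**

1. Assumption 1 holds, and $|w^\top s_\theta(x,y)|\le1$ for all $w\in\mathcal W$ and all $\theta,x,y$.
2. Every admissible $\rho$ satisfies Assumption 2 with $\sqrt{\alpha_{\mathsf{approx}}}\le\alpha/(100q)$.
3. Let $G_x=\{\theta:\langle x-v,\theta\rangle>0\text{ for all }v\in V\}$. If an algorithm is $\alpha$-accurate on $\rho$, then $\mathbb P[\hat\theta\notin G_x]\le1/20$ for a fresh $x\sim\rho$.

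By part 2, some single coordinate always fits the advantage. By part 3, good parameters must nevertheless agree with $x$ on most of its $k$ nonzero coordinates.

### 3.2 Pure and Approximate Privacy

The next two theorems allow the learner to know $r$ and to access each user without limit. In both, $c>0$ is a universal constant.

**Theorem 1 (Pure DP).** Let $M\ge T^2$ and $q=\lceil M^{1/4}\rceil$. Then $|\mathcal W|\le M$, and every $\epsilon$-DP algorithm that is $\alpha$-accurate on all admissible $\rho$ has

$$
N\ge c\,\frac{T\log M}{\epsilon}=c\,\frac{\beta W^2\log|\mathcal Y|\,\log M}{\alpha^2\epsilon}.
$$

**Theorem 2 (Approximate DP).** Let $q=1$. Then $|\mathcal W|\le T$, and every $(\epsilon,\delta)$-DP algorithm that is $\alpha$-accurate on all admissible $\rho$ has

$$
N\ge c\min\{\sqrt T/\epsilon,\ 1/\delta\}.
$$

**Remark 1.** The proof of Theorem 1 uses only point masses $\rho$. On these, a non-private learner observes one context $x$ and returns a large multiple of it. A learner that may leave the policy class needs no data at all. The cost arises from having to publish parameters privately.

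**Remark 2 (The norm bound).** The bound on the updates cannot simply be deleted from the master theorem of [1], even for log-linear policies. Take one context, a tabular softmax policy on $\{1,2,3\}$, the reward $\mathbf 1\{y=1\}$, and $\mu=\pi^*$ concentrated on action 1. The update

$$
w=-\frac{1-\pi_\theta(1)}{\pi_\theta(2)}\,e_2
$$

has zero regression error. Starting from $\theta=0$, it keeps $\pi_\theta(1)=\pi_\theta(3)\le1/2$ for all step sizes. A better oracle would repair this example. Theorems 1 and 2 show that for general smooth classes, no oracle or algorithm avoids polynomial dependence on $W$.

## 4 A Matching Algorithm for Private PO

In this section, we attain the bound of Theorem 1 up to powers of $\log T$. Proofs are in Appendix D.

### 4.1 A Two-Stage Algorithm and Guarantee

The NPG regret lemma [4] uses the cross-entropy against the comparator as a potential. We replace the comparator by a learned teacher $\nu$ and optimize the potential directly. Define

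$$
\ell_x(\theta)=-\mathbb E_{y\sim\nu(\cdot|x)}\log\pi_\theta(y|x),\qquad F(\theta)=\mathbb E_{x\sim\rho}\ell_x(\theta),\qquad \mathrm{Gap}(\theta)=\max_{w\in\mathcal W}\langle-\nabla F(\theta),w\rangle. \tag{2}
$$

The class need not contain a good approximation of $\nu$, because a stationary point is enough.

**Lemma 2 (Stationarity suffices).** Under Assumptions 1 and 2, if $\nu\le C\mu$, then for every $\theta$,

$$
J(\nu)-J(\pi_\theta)\le\mathrm{Gap}(\theta)+\sqrt{C\alpha_{\mathsf{approx}}}.
$$

Our algorithm, `DP-Distill`, selects $\nu$ on a first batch of users (Algorithm 1). It then makes $\mathrm{Gap}$ small on the remaining users (Algorithm 2). The second stage reads contexts but observes no rewards.

**Theorem 3 (Upper bound).** Under Assumptions 1–3, `DP-Distill` is $\epsilon$-DP and satisfies

$$
J(\pi^*)-\mathbb EJ(\pi_{\hat\theta})\le\alpha+3\sqrt{C\alpha_{\mathsf{approx}}}.
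$$

It samples at most one trajectory per user, and the number of users is

$$
N=O\Big(\Big(\frac C{\alpha^2}+\frac1{\alpha\epsilon}+\frac{T\log^6(2T)}{\epsilon}\Big)\log|\mathcal W|\Big).
$$

Applying Theorem 3 with $\alpha/2$ and comparing with Theorem 1 gives the minimax rate.

**Corollary 1 (Optimal sample complexity).** Take $\beta,W,\mathcal Y,\alpha,M$ as in Theorem 1. Let $2\le C\le\sqrt M$ and $\beta W^2\log|\mathcal Y|\ge\max\{\alpha,C\epsilon\}$. Consider all instances satisfying Assumptions 1–3 with $|\mathcal W|\le M$ and $\sqrt{C\alpha_{\mathsf{approx}}}\le\alpha/6$. The worst-case number of users needed for $\alpha$-accuracy under $\epsilon$-DP is

$$
\Omega\Big(\frac{T\log M}\epsilon\Big)\qquad\text{and}\qquad O\Big(\frac{T\log M}\epsilon\,\log^6T\Big).
$$

### 4.2 Selecting a Teacher

For $w\in\mathcal W$, let $\nu_w(\cdot|x)$ maximize $\mathbb E_{y\sim\nu}\,w^\top s_0(x,y)$ over distributions $\nu\le C\mu(\cdot|x)$, with a fixed rule for ties. These policies do not depend on the data.

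> **Algorithm 1: `PrivTeacher`**
>
> 1. Set $\lambda=\min\{\epsilon/2,\alpha/(2C)\}$ and $n=\lceil8\log|\mathcal W|/(\alpha\lambda)\rceil$.
> 2. For users $i=1,\dots,n$, draw $y_i\sim\mu(\cdot|x_i)$ and set $Z_i(w)=\frac{\nu_w(y_i|x_i)}{\mu(y_i|x_i)}\,r(x_i,y_i)$.
> 3. Draw $\hat w$ with probability proportional to $\prod_i(1+\lambda Z_i(w))$. Output $\nu=\nu_{\hat w}$.

**Lemma 3 (Private teacher).** Algorithm 1 is $\epsilon$-DP. Under Assumptions 1–3,

$$
J(\pi^*)-\mathbb EJ(\nu)\le\alpha/2+2\sqrt{C\alpha_{\mathsf{approx}}}.
$$

### 4.3 Private Distillation

We now allow any nonnegative $\beta$-smooth losses $\ell_x$ with $\ell_x(0)\le L$, and define $F$ and $\mathrm{Gap}$ as in (2). The cross-entropy losses qualify with $L=\log|\mathcal Y|$. Write $B=\beta W^2$, $T=BL/\alpha^2\ge1$ and $\Gamma=\log(|\mathcal W|+1)$. Set

$$
\eta=\frac{\alpha}{4B},\qquad t_j=2^j\eta,\qquad S_j=\big\{\eta(w_1+\dots+w_{2^j}):w_i\in\mathcal W\cup\{0\}\big\}.
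$$

Thus $S_j$ contains the displacements reachable in $2^j$ steps, and $S_j+S_j=S_{j+1}$.

Our budget is about $\Gamma/\epsilon$ users per step, which is too small to choose a single step accurately. We therefore choose whole blocks of steps and halve the block length in each round.

> **Algorithm 2: `PrivBisect`**
>
> 1. Set $K=\lceil\log_2(32T)\rceil$, $m=\lceil10240K^5T\Gamma/\epsilon\rceil$ and $\theta_K=0$.
> 2. For $j=K-1,\dots,0$:
>    - On $m$ fresh users, compute $\hat v_j=\texttt{ChainEM}(\theta_{j+1},j,\kappa_j)$, where $\kappa_j=\alpha t_j/(16KL)$.
>    - By a fair coin, set either $\theta_j=\theta_{j+1}+\hat v_j$ or $\theta_j=\theta_{j+1}$.
> 3. Output $\hat\theta=\theta_0$.

The subroutine `ChainEM`$(\theta,j,\kappa)$ approximately minimizes $F(\theta+v)$ over $v\in S_j$ by descending a tree of partitions. Fine levels of the tree have many choices but small sensitivity, and these two effects balance.

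For $0\le l\le j$, let $p_l(v)$ be a nearest point to $v$ in the dilated set $2^{j-l}S_l$. Let $\mathcal P_l$ partition $S_j$ according to the value of $(p_0(v),\dots,p_l(v))$, and let $\mathcal P_{-1}=\{S_j\}$. The partitions are nested, and $\mathcal P_j$ consists of singletons. Write $U_l(v)$ for the cell of $\mathcal P_l$ that contains $v$, and define

$$
\ell_x[U]=\min_{u\in U}\ell_x(\theta+u),\qquad I_l(x,v)=\ell_x[U_l(v)]-\ell_x[U_{l-1}(v)]\ge0,
$$

$$
\tau_l=\frac{8(j+1)Bt_j^2}{\kappa\,2^l},\qquad \bar I_l(x,v)=\min\{I_l(x,v),\tau_l\}.
$$

> **Algorithm 3: `ChainEM`$(\theta,j,\kappa)$ on contexts $x_1,\dots,x_m$**
>
> 1. Set $\hat U_{-1}=S_j$.
> 2. For $l=0,\dots,j$, draw $\hat U_l$ among the cells $U\in\mathcal P_l$ contained in $\hat U_{l-1}$, with probability proportional to
> $$\exp\Big(-\frac{\epsilon}{4(j+1)\tau_l}\ \min_{v\in U}\sum_{i=1}^m\sum_{l'=l}^j\bar I_{l'}(x_i,v)\Big).$$
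> 3. Output the unique element $\hat v$ of $\hat U_j$.

**Lemma 4 (Chained exponential mechanism).** For $\kappa\in(0,1/2]$, Algorithm 3 is $\epsilon$-DP and

$$
\mathbb EF(\theta+\hat v)\le(1+2\kappa)\min_{v\in S_j}F(\theta+v)+\frac{160(j+1)^3Bt_j^2\,\Gamma}{\kappa m\epsilon}.
$$

**Theorem 4 (Private stationary points).** Algorithm 2 is $\epsilon$-DP, uses $O(T\log^6(2T)\,\Gamma/\epsilon)$ users, and satisfies $\mathbb E\,\mathrm{Gap}(\hat\theta)\le\alpha/2$.

**Remark 3.** For $\mathcal W=\{\pm e_1,\dots,\pm e_d\}$, Theorem 4 gives $\mathbb E\|\nabla F(\hat\theta)\|_\infty\le\alpha$ for nonconvex population losses from $\widetilde O(\beta L\log d/(\alpha^2\epsilon))$ samples under pure DP. Bassily, Guzmán and Menart [5] obtain an $\alpha^{-3}/\epsilon$ rate for constrained problems in this geometry under approximate DP. Their method runs in linear time and assumes smoothness only in the $\ell_1$ norm.

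### 4.4 Multiple Passes under Approximate Privacy

Under approximate DP, the second stage can reuse one batch for all of its steps.

**Theorem 5 (Multi-pass upper bound).** Let Assumptions 1–3 hold, and suppose $|w^\top s_\theta(x,y)|\le1$ for all $w\in\mathcal W$ and all $\theta,x,y$. For $0<\delta\le\alpha/32$, some $(\epsilon,\delta)$-DP algorithm has the accuracy guarantee of Theorem 3 with

$$
N=O\Big(\Big(\frac C{\alpha^2}+\frac{\sqrt{T\log(1/\delta)}}{\alpha\min\{\alpha,\epsilon\}}\Big)\log|\mathcal W|\Big).
$$

**Remark 4.** Fix $\alpha,\epsilon,C$ and let $T$ grow, with $\delta=1/T$. By Theorems 2 and 5, the sample complexity grows as $\sqrt T$ up to logarithms. This also bounds the non-private sample complexity from above. The cost of pure privacy in Theorem 1 is therefore of higher order than the non-private cost, even for $\epsilon=1$.

## 5 Conclusion

For smooth policy classes with compatible function approximation, pure privacy costs about $\log|\mathcal W|/\epsilon$ users for each iteration that NPG would run. No algorithm that returns parameters avoids this cost, and distilling a private teacher attains it. The statistical cost of learning the reward is paid once and enters additively.

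## Appendix A. Additional Related Work

**Policy learning.** He and Zhou [6] prove private regret bounds for general value function classes, without prescribing a policy parameterization. The score in Algorithm 1 is the logarithmic smoothing estimator of [7]. Its privacy proof adapts the averaging argument of [3, Lemma 5] from arms to policies.

**Private lower bounds.** Proper learning can be much harder than improper learning under pure DP, as shown for point functions in [8]. Theorem 1 uses the packing method [8, 9]. Theorem 2 uses fingerprinting [10, 11] with Tardos's arcsine prior [12] and with many constant columns, as in [13]. What is new here is the policy class, which embeds these problems while remaining compatible at every parameter.

**Private optimization.** Algorithm 3 combines the exponential mechanism [14], Maurey's sparsification [15], chaining with brackets and truncation [16], and the self-bounding property of smooth losses [17]. Chaining has been used for private query release [18], and the exponential mechanism has been used as a warm start for finding stationary points [19]. Theorem 5 relies on the fact that privacy implies generalization [20].

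## Appendix B. Standard Facts

**(F1)** Draw one of $n$ options $u$ with probability proportional to $e^{-f(u)}$. Then $\mathbb Ef(u)\le\min f+\log n$, because $\mathbb Ef(u)$ equals the entropy of the draw minus $\log\sum_ue^{-f(u)}$. If replacing one user changes each $f(u)$ by at most $\epsilon/2$, the draw is $\epsilon$-DP [14].

**(F2)** If $\mathbb Ee^{X_u}\le1$ for each of $n$ random variables, then $\mathbb E\max_uX_u\le\log n$, by Jensen's inequality.

**(F3)** Let $O,O'$ be outputs of an $(\epsilon,\delta)$-DP algorithm on neighboring datasets, with $\epsilon\le1$. If $|f|\le R$, then

$$
\mathbb Ef(O)\le\mathbb Ef(O')+2\epsilon\,\mathbb E|f(O')|+2\delta R.
$$

Indeed, integrating tail probabilities gives $\mathbb Ef_+(O)\le e^\epsilon\mathbb Ef_+(O')+\delta R$ and $\mathbb Ef_-(O)\ge e^{-\epsilon}\mathbb Ef_-(O')-\delta R$. Subtracting gives the claim.

**(F4)** The adaptive composition of $n$ mechanisms that are each $\epsilon_0$-DP is $n\epsilon_0$-DP. For every $\delta\in(0,1)$, it is also $\big(\epsilon_0\sqrt{2n\log(1/\delta)}+n\epsilon_0(e^{\epsilon_0}-1),\delta\big)$-DP [21]. If the mechanisms read fixed disjoint batches, the composition is $\epsilon_0$-DP.

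## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 1

*Part 1.* We have $\psi(z)=\frac12\|z\|_2^2-\frac12\mathrm{dist}(z,V)^2$. Hence $\psi(0)=0$ and $\nabla\psi=\Pi_V$, the Euclidean projection onto the convex set $V$. In particular, $\pi_0$ is uniform. With $p=1/(1+e^{-h_x(\theta)})$,

$$
A^\theta(x,y)=\Delta(\bar y-p),\qquad s_\theta(x,y)=H(\bar y-p)\nabla h_x(\theta),\qquad\nabla h_x(\theta)=a\big(x-\Pi_V(a\theta)\big).
$$

The map $\nabla h_x$ is $a^2$-Lipschitz and has norm at most $2a$, so $p$ is $(a/2)$-Lipschitz in $\theta$. The score is therefore Lipschitz with constant

$$
H\big(a^2+\tfrac a2\cdot2a\big)=\frac{288\Delta^2k}{HW^2}\le\beta.
$$

Let $v=\Pi_V(a\theta)$. For $w=(i/Q)We_j$,

$$
w^\top s_\theta(x,y)=(\bar y-p)\,\frac iQ\,g_j,\qquad g_j:=12\Delta\sqrt k\,(x_j-v_j). \tag{3}
$$

Since $|g_j|\le24\Delta\le1$, part 1 follows.

*Part 2.* There are at least $0.9k$ common coordinates, and $\|v\|_2^2\le3/4$. So some common coordinate $j$ has $\sqrt k|v_j|\le\sqrt{5/6}<11/12$. For this $j$, the number $g_j$ is the same for all $x$ in the support of $\rho$, and $|g_j|\ge\Delta$.

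Let $i$ be an integer nearest to $Q\Delta/g_j$. Then $|i|\le Q$. By (3), for every such $x$ and every $y$,

$$
|A^\theta(x,y)-w^\top s_\theta(x,y)|\le\Big|\Delta-\frac iQg_j\Big|\le\frac{12\Delta}Q\le\frac\alpha{100q}.
$$

*Part 3.* If $\theta\notin G_x$, some $u\in V$ has $\langle x-u,\theta\rangle\le0$. Then

$$
h_x(\theta)\le a\langle x-u,\theta\rangle+\tfrac12\|u\|_2^2\le\tfrac38,
$$

so $1-p\ge0.4$. The suboptimality at $x$ is $\Delta(1-p)$. It is always nonnegative, and in this case it is at least $20\alpha$. Markov's inequality completes the proof. ∎

### C.2 Proof of Theorem 1

Since $M\ge10^{12}$, we have $q^2\le1.01\sqrt M$, and so $|\mathcal W|\le Tq^2/2+1\le M$.

Split $[d]$ into $k$ blocks of size $q$. Identify each word in $[q]^k$ with the context that has value $k^{-1/2}$ at the indicated position of each block. At most $2^kq^{k/2}$ words agree with a given word in more than $k/2$ positions. Greedy selection thus gives a set $\mathcal X_0$ of at least $(q/4)^{k/2}$ contexts whose pairwise inner products are at most $1/2$.

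For distinct $x,x'\in\mathcal X_0$, the midpoint $v=(x+x')/2$ lies in $V$. Since $x-v=-(x'-v)$, the sets $G_x$ and $G_{x'}$ are disjoint.

Every point mass is admissible. Let $\mathbb P_x$ be the law of the output when all $N$ users have context $x$. Lemma 1 gives $\mathbb P_x(G_x)\ge19/20$. Fix $x_0\in\mathcal X_0$ and apply Definition 1 once for each user:

$$
1\ge\sum_{x\in\mathcal X_0}\mathbb P_{x_0}(G_x)\ge\frac{19}{20}\,(q/4)^{k/2}e^{-\epsilon N}.
$$

As $\log(q/4)\ge\frac16\log M$, this yields $\epsilon N\ge k\log M/13$. The claim follows from $k\ge T/10^6$. ∎

### C.3 Proof of Theorem 2

Here $d=k$ and $|\mathcal W|\le T/2+1\le T$. Let $\gamma=1/200$ and draw $z_1,\dots,z_k$ independently as follows. With probability $1-\gamma$, $z_j$ is a uniform sign. Otherwise it has density $1/(\pi\sqrt{1-z^2})$ on $(-1,1)$.

Let $\rho_z$ be the law of $\xi/\sqrt k$, where $\xi\in\{\pm1\}^k$ has independent coordinates with means $z_j$. Run the algorithm on $N$ draws $\xi_i/\sqrt k$ from $\rho_z$. Let $u\in\{\pm1\}^k$ be the sign vector of $\hat\theta$, with $\mathrm{sign}(0)=1$.

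*Step 1: the output is correlated with $z$.* By Markov's inequality, $\rho_z$ is admissible with probability at least $19/20$. Lemma 1 then gives $\mathbb P[\hat\theta\notin G_x]\le1/10$ for a fresh $x=\xi/\sqrt k$.

If $\hat\theta\in G_x$, fewer than $k/4$ coordinates have $x_j\hat\theta_j\le0$. Otherwise, setting those coordinates of $x$ to zero would give $v\in V$ with $\langle x-v,\hat\theta\rangle\le0$. Therefore

$$
\mathbb E\langle u,z\rangle=\mathbb E\langle u,\xi\rangle\ge0.9\cdot\frac k2-0.1k=0.35k.
$$

Let $f_j(t)$ be the expectation of $u_j$ when $z_j$ is set to $t$. It is a polynomial in $t$. Since $\mathbb E[u_jz_j]\le\frac{1-\gamma}2(f_j(1)-f_j(-1))+\gamma$, we obtain

$$
\sum_j\big(f_j(1)-f_j(-1)\big)\ge k/2. \tag{4}
$$

*Step 2: the output is correlated with the users.* Define

$$
Y_i=\sum_{j:|z_j|<1}u_j\,\frac{\xi_{ij}-z_j}{\sqrt{1-z_j^2}}.
$$

Differentiating the likelihood of column $j$ gives, for $|t|<1$,

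$$
(1-t^2)f_j'(t)=\mathbb E\Big[u_j\sum_i(\xi_{ij}-t)\,\Big|\,z_j=t\Big].
$$

Integrating against the arcsine density and using (4),

$$
\sum_{i=1}^N\mathbb EY_i=\frac\gamma\pi\sum_j\int_{-1}^1f_j'(t)\,dt\ge\frac k{400\pi}. \tag{5}
$$

*Step 3: privacy limits each correlation.* Define $Y_i'$ like $Y_i$, but compute $u$ after replacing user $i$ by an independent draw from $\rho_z$. Given $z$, this $u$ is independent of $\xi_i$. Hence $\mathbb EY_i'=0$ and $\mathbb E(Y_i')^2\le k$.

Both $|Y_i|$ and $|Y_i'|$ are at most $R_i=\sum_{j:|z_j|<1}|\xi_{ij}-z_j|/\sqrt{1-z_j^2}$, and $\mathbb ER_i\le k$. Apply (F3) conditionally on $z$, the data and the replacement, and then average. This gives

$$
\mathbb EY_i\le2\epsilon\sqrt k+2\delta k.
$$

Together with (5), we get $N(2\epsilon\sqrt k+2\delta k)\ge k/(400\pi)$. The theorem follows from $k\ge T/10^6$. ∎

## Appendix D. Proofs for Section 4

A nonnegative $\beta$-smooth function $\ell$ on $\mathbb R^d$ satisfies $\|\nabla\ell\|_2^2\le2\beta\ell$, as one sees by taking a gradient step of size $1/\beta$. Consequently $\sqrt\ell$ is $\sqrt{\beta/2}$-Lipschitz, and

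$$
\ell(\theta)-\ell(\theta')\le\sqrt{2\beta\,\ell(\theta)}\;\|\theta-\theta'\|_2. \tag{6}
$$

Since $\ell_x(0)\le L$, the losses and their gradients are locally bounded, uniformly in $x$. We may thus differentiate under the expectation, and $F$ is $\beta$-smooth.

### D.1 Proof of Lemma 2

Put $b=\sqrt{C\alpha_{\mathsf{approx}}}$, and write $\mathbb E_\nu$ for the expectation over $x\sim\rho$ and $y\sim\nu(\cdot|x)$. We have $J(\nu)-J(\pi_\theta)=\mathbb E_\nu A^\theta$. For any $\nu\le C\mu$, Cauchy–Schwarz and Assumption 2 give

$$
\big|J(\nu)-J(\pi_\theta)-\mathbb E_\nu\,w_\theta^\top s_\theta\big|\le b. \tag{7}
$$

Finally, $\mathbb E_\nu\,w_\theta^\top s_\theta=\langle-\nabla F(\theta),w_\theta\rangle\le\mathrm{Gap}(\theta)$. ∎

### D.2 Proof of Lemma 3

*Privacy.* Fix a dataset and a user $i$. Condition on the actions of the other users, whose law does not depend on user $i$. Let $P_0(w)\propto\prod_{i'\ne i}(1+\lambda Z_{i'}(w))$ and $\bar Z=\sum_wP_0(w)Z_i(w)$. Then

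$$
\mathbb P[\hat w=w]=P_0(w)\;\mathbb E_{y_i}\frac{1+\lambda Z_i(w)}{1+\lambda\bar Z}.
$$

Both $Z_i(w)$ and $\bar Z$ are nonnegative and have mean at most $1$ over $y_i$. The expectation is therefore at most $1+\lambda$. By Jensen's inequality, it is at least $1/(1+\lambda)$. Replacing user $i$ thus changes the probability by a factor of at most $(1+\lambda)^2\le e^\epsilon$.

*Utility.* Let $w_0$ be the compatible direction at $\theta=0$. Apply (7) at $\theta=0$ to both $\nu_{w_0}$ and $\pi^*$. By the definition of $\nu_{w_0}$, this gives $J(\nu_{w_0})\ge J(\pi^*)-2b$.

Let $R(w)=\sum_i\log(1+\lambda Z_i(w))$. Since $\mathbb EZ_i(w)=J(\nu_w)$, we have $\mathbb Ee^{R(w)-n\lambda J(\nu_w)}\le1$. Using (F2) and then (F1),

$$
n\lambda\,\mathbb EJ(\nu_{\hat w})\ge\mathbb ER(\hat w)-\log|\mathcal W|\ge\mathbb ER(w_0)-2\log|\mathcal W|.
$$

Next, $\log(1+u)\ge u-u^2/2$ for $u\ge0$, and $\mathbb EZ_i(w_0)^2\le C$. Hence $\mathbb ER(w_0)\ge n\lambda J(\nu_{w_0})-n\lambda^2C/2$. It follows that

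$$
J(\nu_{w_0})-\mathbb EJ(\nu_{\hat w})\le\frac{\lambda C}2+\frac{2\log|\mathcal W|}{n\lambda}\le\frac\alpha2.\qquad∎
$$

### D.3 Proof of Lemma 4

*Privacy.* At level $l$, each user's contribution to the inner sum lies between $0$ and $\sum_{l'\ge l}\tau_{l'}\le2\tau_l$. Replacing a user therefore changes the minimum over $U$ by at most $2\tau_l$. By (F1), each level is $\epsilon/(j+1)$-DP, and (F4) gives the claim.

*Step 1: geometry of the partitions.* Write $t=t_j$. Any $v\in S_j$ is $t$ times the average of $2^j$ vectors from $\mathcal W\cup\{0\}$. Sample $2^l$ of these vectors with replacement, and multiply their average by $t$. The result lies in $2^{j-l}S_l$, and its mean squared distance from $v$ is at most $t^2W^22^{-l}$. Hence $\|v-p_l(v)\|_2\le tW2^{-l/2}$.

It follows that every cell of $\mathcal P_{l-1}$ has squared diameter at most $8t^2W^22^{-l}$. This also holds for $l=0$, since $S_j$ has diameter at most $2tW$. By (6),

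$$
I_l(x,v)^2\le\big(\ell_x(\theta+v)-\ell_x[U_{l-1}(v)]\big)^2\le16Bt^22^{-l}\,\ell_x(\theta+v).
$$

Moreover, $\log|\mathcal P_l|\le\sum_{l'\le l}2^{l'}\Gamma\le2^{l+1}\Gamma$. By the choice of $\tau_l$,

$$
\frac{\mathbb E_xI_l(x,v)^2}{2\tau_l}\le\frac{\kappa F(\theta+v)}{j+1},\qquad\tau_l\log|\mathcal P_l|\le\Lambda:=\frac{16(j+1)Bt^2\Gamma}\kappa. \tag{8}
$$

*Step 2: sampling error.* Define

$$
\hat F(v)=\frac1m\sum_{i=1}^m\sum_{l=0}^j\bar I_l(x_i,v),\qquad F_0=\mathbb E_x\ell_x[S_j].
$$

The unclipped increments telescope, so $\sum_l\mathbb E_xI_l(x,v)=F(\theta+v)-F_0$. For a minimizer $v^*$ of $F(\theta+\cdot)$ on $S_j$, we therefore have

$$
\mathbb E\hat F(v^*)\le F(\theta+v^*)-F_0. \tag{9}
$$

For the other direction, set

$$
X_l(v)=\mathbb E_xI_l(x,v)-\frac{\mathbb E_xI_l(x,v)^2}{2\tau_l}-\frac1m\sum_i\bar I_l(x_i,v).
$$

The inequality $e^{-\min\{u,1\}}\le1-u+u^2/2$ holds for all $u\ge0$. Apply it with $u=I_l(x_i,v)/\tau_l$, take expectations, and use $1+s\le e^s$ and independence. This gives $\mathbb E\exp(mX_l(v)/\tau_l)\le1$.

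The variable $X_l(v)$ depends on $v$ only through the cell $U_l(v)$. So (F2) and (8) give $\mathbb E\max_vX_l(v)\le\Lambda/m$. Summing over $l$ at $v=\hat v$ and using (8) again,

$$
(1-\kappa)\,\mathbb EF(\theta+\hat v)-F_0\le\mathbb E\hat F(\hat v)+\frac{(j+1)\Lambda}m. \tag{10}
$$

*Step 3: selection error.* For $l'<l$, the function $\bar I_{l'}(x,\cdot)$ is constant on $\hat U_{l-1}$. The minimum used at level $l$ thus equals $m\min_U\hat F$ up to a term common to all candidate cells. By (F1) and (8),

$$
\mathbb E\Big[\min_{\hat U_l}\hat F-\min_{\hat U_{l-1}}\hat F\Big]\le\frac{4(j+1)\Lambda}{m\epsilon}.
$$

Summing over $l$ gives $\mathbb E\hat F(\hat v)\le\mathbb E\hat F(v^*)+4(j+1)^2\Lambda/(m\epsilon)$. Combining this with (9) and (10),

$$
(1-\kappa)\,\mathbb EF(\theta+\hat v)\le F(\theta+v^*)+\frac{5(j+1)^2\Lambda}{m\epsilon}.
$$

The lemma follows from $1/(1-\kappa)\le1+2\kappa\le2$. ∎

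### D.4 Proof of Theorem 4

The choice of $K$ gives $K\ge5$ and $8L/\alpha\le t_K<16L/\alpha$. In particular, $\kappa_j\le1/2$ for all $j<K$. The $K$ batches are disjoint, so privacy follows from Lemma 4 and (F4). The number of users is $Km$.

*Step 1: error in each round.* Let

$$
\mathrm{err}_j=\mathbb E\Big[F(\theta_{j+1}+\hat v_j)-\min_{v\in S_j}F(\theta_{j+1}+v)\Big].
$$

We prove $\mathrm{err}_j\le\alpha t_j/(2K)$ by downward induction on $j$. Since $0\in S_i$, round $i$ increases the expected value of $F$ by at most $\mathrm{err}_i/2$. If the claim holds for all $i>j$, then

$$
\mathbb EF(\theta_{j+1})\le L+\frac{\alpha t_K}{4K}\le2L.
$$

Apply Lemma 4 conditionally on $\theta_{j+1}$, and bound the minimum there by $F(\theta_{j+1})$. This gives

$$
\mathrm{err}_j\le4\kappa_jL+\frac{160K^3Bt_j^2\Gamma}{\kappa_jm\epsilon}=\frac{\alpha t_j}{4K}+\frac{2560K^4T\Gamma}{m\epsilon}\,\alpha t_j\le\frac{\alpha t_j}{2K}.
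$$

*Step 2: the available decrease halves.* Let $D_j(\theta)=F(\theta)-\min_{v\in S_j}F(\theta+v)$. Write $\theta=\theta_{j+1}$ and $\theta'=\theta+\hat v_j$. Rearranging the definitions,

$$
D_j(\theta)+D_j(\theta')=\Big[F(\theta)-\min_{v\in S_j}F(\theta'+v)\Big]+\Big[F(\theta')-\min_{v\in S_j}F(\theta+v)\Big].
$$

The first bracket is at most $D_{j+1}(\theta)$, because $\theta'+S_j\subseteq\theta+S_{j+1}$. The second has expectation $\mathrm{err}_j$. The coin is fair and $t_{j+1}=2t_j$, so

$$
\frac{\mathbb ED_j(\theta_j)}{t_j}\le\frac{\mathbb ED_{j+1}(\theta_{j+1})}{t_{j+1}}+\frac{\mathrm{err}_j}{2t_j}.
$$

Since $D_K(0)\le L$, summing over $j$ gives $\mathbb ED_0(\theta_0)/\eta\le\alpha/8+\alpha/4$.

*Step 3: stationarity.* For every $w\in\mathcal W$, smoothness gives

$$
\eta\langle-\nabla F(\theta_0),w\rangle\le F(\theta_0)-F(\theta_0+\eta w)+\frac{B\eta^2}2\le D_0(\theta_0)+\frac{\alpha\eta}8.
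$$

Maximizing over $w$ and taking expectations yields $\mathbb E\,\mathrm{Gap}(\theta_0)\le\alpha/2$. ∎

### D.5 Proof of Theorem 3

The two stages read disjoint users, so the algorithm is $\epsilon$-DP by (F4). Given $\nu$, the losses in (2) are nonnegative and $\beta$-smooth, with $\ell_x(0)=\log|\mathcal Y|$. Lemma 2 and Theorem 4 give

$$
\mathbb E[J(\nu)-J(\pi_{\hat\theta})]\le\alpha/2+\sqrt{C\alpha_{\mathsf{approx}}}.
$$

Adding the bound of Lemma 3 proves the accuracy guarantee. The number of users is $n+Km$. ∎

### D.6 Proof of Theorem 5

Select $\nu$ by Algorithm 1, whose cost is within the stated bound. As in Appendix D.5, it suffices to achieve $\mathbb E\,\mathrm{Gap}(\hat\theta)\le\alpha/2$ privately on fresh users. Set

$$
T'=\lceil32T\rceil,\qquad\epsilon'=\min\Big\{\epsilon,\frac\alpha{32}\Big\},\qquad\epsilon_0=\frac{\epsilon'}{\sqrt{8T'\log(1/\delta)}},\qquad m=\Big\lceil\frac{32\log|\mathcal W|}{\alpha\epsilon_0}\Big\rceil.
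$$

On $m$ fresh contexts, let $\hat g(\theta,w)=\frac1m\sum_i\langle-\nabla\ell_{x_i}(\theta),w\rangle$. Each summand lies in $[-1,1]$.

Start from $\theta^1=0$. For $t=1,\dots,T'$, draw $w^t\in\mathcal W$ with probability proportional to $\exp(\epsilon_0m\,\hat g(\theta^t,w)/4)$, and set $\theta^{t+1}=\theta^t+\eta w^t$. Output a uniformly random iterate $\hat\theta$ from $\theta^1,\dots,\theta^{T'}$. By (F1) and (F4), this procedure is $(\epsilon',\delta)$-DP.

The empirical loss is nonnegative, $\beta$-smooth and equal to $L$ at zero. Telescoping it along the iterates gives

$$
\frac1{T'}\sum_t\hat g(\theta^t,w^t)\le\frac L{\eta T'}+\frac{B\eta}2\le\frac\alpha4.
$$

By (F1),

$$
\mathbb E\max_w\hat g(\hat\theta,w)\le\frac\alpha4+\frac{4\log|\mathcal W|}{\epsilon_0m}\le\frac{3\alpha}8.
$$

Let $w(\theta)$ attain the maximum in $\mathrm{Gap}(\theta)$, and put $f_i(\theta)=\langle-\nabla\ell_{x_i}(\theta),w(\theta)\rangle$. Let $\hat\theta^{(i)}$ be the output when $x_i$ is replaced by an independent copy. Then $\mathbb Ef_i(\hat\theta^{(i)})=\mathbb E\,\mathrm{Gap}(\hat\theta)$. Apply (F3) conditionally on the data and the copy, and average over $i$:

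$$
\mathbb E\,\mathrm{Gap}(\hat\theta)\le\mathbb E\,\hat g(\hat\theta,w(\hat\theta))+2\epsilon'+2\delta\le\frac\alpha2.\qquad∎
$$

## Appendix E. Limitations

Like the general-function-class result of [1], Theorem 3 is statistical: Algorithm 3 can take time exponential in $T$. Our guarantees hold in expectation, and the teacher needs to know $C$ and the probabilities of $\mu$. We do not claim that the $\epsilon$-free term $C\log|\mathcal W|/\alpha^2$ is optimal for noiseless rewards.

The lower bounds use a nonlinear bias term, so they do not settle the log-linear case. Under approximate DP, Theorems 2 and 5 match in their dependence on $T$ at fixed accuracy. The optimal dependence on $\alpha$ and $\log|\mathcal W|$ in that setting remains open.
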